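# What the Initial Singular Step of a Diffusion Model Selects in Large Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers usually skip a short interval $[1-\varepsilon,1]$ next to the singular time $t=1$. Zhang et al. showed that this singularity is removable in fixed dimension, and their method SingDiffusion bridges the interval with the average image. We ask what an exact sampler generates after such a first step when the image grows as $\varepsilon$ shrinks. We treat stationary image laws, for both the reverse SDE and the probability flow ODE.

First, the attainable outputs are exactly the *phases* of the data law, so the first step is immaterial if and only if there is a single phase. For a dense set of data laws, the sampler reproduces whatever texture the first step contains. We then prove a sharp selection rule. Among short-range phases, a first step that matches $k-1$ moments selects the phase with the nearest $k$-th moments. For finite mixtures on $d$ pixels, this sets in at terminal signal-to-noise ratio $d^{-1/k}$. Consequently, SingDiffusion gives the correct brightness for every tail-trivial law, but among equally bright textures it generates only the one with the lowest contrast.

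## 1. Introduction

Diffusion models generate images by reversing a noising process, through either a stochastic or an ordinary differential equation [1, 2]. Implementations commonly start from Gaussian noise at time $1-\varepsilon$, where the signal-to-noise ratio (SNR) is small but positive. They then struggle to produce very bright or very dark images [3, 4].

Zhang et al. [5] trace this average brightness issue to the singularity at $t=1$. They observe that the denoiser tends to the average image as $t\to1$, and they train a module, SingDiffusion, to insert that image in the first step. Their limit holds the dimension fixed. In that regime, however, every bounded first step becomes correct as $\varepsilon\to0$, so the limit cannot distinguish a good first step from a bad one. Practice is also far from that regime. Stable Diffusion has terminal SNR about $0.0047$ [4] and $16384$ latent coordinates, and the product is about $77$.

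In this paper we let the resolution grow and ask which image statistics the first step controls, and what a given first step makes of them. We assume an exact denoiser and exact integration, so that all error comes from the first step. We reach three conclusions:

1. An arbitrarily short first step can steer the sampler to every phase of the data, and to nothing else (Proposition 3).
2. Altering an arbitrarily small fraction of the pixels of any data law makes the sampler copy every texture it is given (Proposition 4).
3. A first step that matches $k-1$ moments of a short-range phase yields an output whose $k$-th moments are at least as close to its own as that phase's are (Proposition 5).

The third conclusion gives a resolution-independent guarantee for SingDiffusion and identifies the bias that remains. It also explains the brightness issue as the first member of a hierarchy, followed by contrast and then skewness.

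## 2. Related Work

### 2.1 Repairing the first step

Offset noise [3] and zero terminal SNR [4] change the training procedure. SingDiffusion [5] and One More Step [6] add a learned first step, while Everaert et al. [7] draw the missing signal from a fitted Gaussian. Chen, Jiang and Wang [8] observe numerically, with an exact score, that shifting the initial mean changes the palette of the output. We prove what such first steps generate.

### 2.2 Initialization error and speciation

General convergence bounds [9] control the initial relative entropy by the dimension times the terminal SNR. They do not describe the output when this product is large. Exact formulas are available for Gaussian data [10].

Work on speciation [11, 12] locates the time at which a correctly initialized sampler commits to a class. The scales $d^{-1}$ and $d^{-1/2}$, for classes separated by means and by covariances, appear there. Aranguri et al. [13] prove that failing to resolve the first scale destroys the weights of a two-component Gaussian mixture. In contrast, we identify the output of an incorrectly initialized sampler at every moment order, for data with no explicit score.

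### 2.3 Weak signals in Gaussian noise

Chen and Niles-Weed [14] express the low-SNR relative entropy through the first unmatched moment, in fixed dimension. First-order results for stationary signals go back to Pinsker, Prelov and Verdú [15]. We make the expansion of [14] uniform in the image size.

Passing from that expansion to the output of the ODE needs a second estimate with a matching constant. Its proof adapts the Jensen argument by which rectified flow reduces convex costs [16]. The construction in Proposition 4 is a dead leaves model [17], in the spirit of Xu's process at zero divergence from all stationary processes [18].

## 3. Method

This section has four parts: 1) the setting; 2) two error bounds that are uniform in the resolution; 3) the attainable outputs; 4) the selection rule. All proofs are in the appendix.

### 3.1 Preliminaries

**Images.** A *texture* is a translation-invariant probability law on $[-1,1]^{\mathbb Z^2}$. Textures form a compact space $\mathcal S$ under weak convergence, with a metric $\rho$. The brightness of $\nu$ is $b(\nu)=\mathbb E_\nu Y_0$.

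A law is *finitely dependent* if, for some $r$, sets of pixels at distance greater than $r$ are independent. It is *tail trivial* if $\bigcap_{B\text{ finite}}\sigma(Y_{B^c})$ contains only events of probability $0$ or $1$.

Let $\Lambda_n=\{1,\dots,n\}^2$ and $d=n^2$, and let $\nu_n$ be the marginal of $\nu$ on $\Lambda_n$. The data for a given prompt are $Y\sim\mu_n$, where $\mu\in\mathcal S$. We record the patch statistics of a single image $y$ by
$$R_n(y)f=\frac1d\sum_{j\in\Lambda_n}f(\tau_jy),$$
where $y$ is extended periodically and $\tau_j$ is the shift. If $y\in[-1,1]^{\Lambda_n}$, then $R_n(y)\in\mathcal S$.

**First steps.** Write $x_t=\alpha_tY+\sigma_tZ$, with $\alpha_t^2+\sigma_t^2=1$ and $Z\sim\gamma=\mathcal N(0,I)$. Put $a=\alpha_{1-\varepsilon}/\sigma_{1-\varepsilon}$. Thus $a^2$ is the terminal SNR, and $\varepsilon\to0$ means $a\to0$. A *first step* sets
$$w:=x_{1-\varepsilon}/\sigma_{1-\varepsilon}=aU+Z, \tag{1}$$
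with $U$ independent of $Z$ and $\mathbb E|U|^2\le d$. Denote the law of $w$ by $q$, or by $p^\nu$ when $U\sim\nu_n$.

The correct law is $p^\mu$. The standard start $x_{1-\varepsilon}\sim\gamma$ corresponds to $U\sim\gamma$. The optimally trained SingDiffusion module gives $U=b(\mu)\mathbf 1$.

**Samplers.** The exact reverse SDE returns a draw $\hat Y$ from the conditional law of $Y$ given $aY+Z=w$. In the variables $\theta=a\sigma_t/\alpha_t$ and $w_\theta=ax_t/\alpha_t$, the probability flow ODE is
$$\frac{dw_\theta}{d\theta}=\mathbb E[Z\mid aY+\theta Z=w_\theta],\qquad w_1=w,\qquad \hat Y=w_{0+}/a. \tag{2}$$
Its field is Lipschitz away from $\theta=0$. If $w\sim p^\mu$, then $w_\theta$ has the law of $aY+\theta Z$, and the expected path length is at most $\sqrt d$. Hence $\hat Y\sim\mu_n$ in that case, and $\hat Y$ is defined for Lebesgue-almost every $w$. **Every result below holds for both samplers.**

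A *limit texture* $\hat\nu$ is a subsequential limit in distribution of $R_n(\hat Y)$, along first steps with $n\to\infty$ and $a\to0$. It is a random element of $\mathcal S$.

**Relative entropy.** By convexity of the relative entropy $D$, any coupling of $U$ with $Y\sim\nu_n$ gives
$$D(q\|p^\nu)\le\tfrac12a^2\,\mathbb E|U-Y|^2. \tag{3}$$
Let $P$ and $Q$ be the laws of $(w,\hat Y)$ when $w\sim p^\mu$ and $w\sim q$, respectively. They share the conditional law of $\hat Y$ given $w$. The variational formula for $D$ therefore gives
$$\mathbb E_Q\Phi\le D(q\|p^\mu)+\log\mathbb E_Pe^{\Phi}. \tag{4}$$

### 3.2 Error bounds uniform in the resolution

Call $h$ a *test function* if it depends on a finite window $W$ of pixels and is smooth and bounded, with bounded derivatives of all orders. Define
$$h_a(y)=\mathbb Eh(ay+Z),\qquad \mathcal E_h=R_n(w)h-R_n(\hat Y)h_a.$$
Thus $\mathcal E_h$ compares a statistic of the start with its expected value on a freshly noised copy of the output. Also set
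$$T_\theta h(z)=\mathbb Eh(\theta z+\sqrt{1-\theta^2}\,Z),$$
$$\varsigma(g)^2=\sum_{j\in\mathbb Z^2}\operatorname{Cov}\big(g(Z),g(\tau_jZ)\big),\qquad \ell(h)=\int_0^1\varsigma(\partial_\theta T_\theta h)\,d\theta.$$

**Proposition 1 (Conservation of Patch Statistics).** *Let $h$ be a test function.*

*(i) There is $C_h$ such that $\log\mathbb E_Pe^{\lambda d\mathcal E_h}\le C_hd\lambda^2$ for all $\lambda\in\mathbb R$, $a>0$ and $n>\operatorname{diam}W$.*

*(ii) For each $\eta>0$ there is $\lambda_0>0$ such that, whenever $|\lambda|,a,1/n\le\lambda_0$,*
$$\log\mathbb E_Pe^{\lambda d\mathcal E_h}\le\tfrac12d\lambda^2(\ell(h)+\eta)^2 .$$

The constants do not depend on $\mu$. Since the bounds are exponential, they survive a change of the initial law.

**Corollary 1.** *Fix $a>0$. If $U\in[-1,1]^{\Lambda_n}$ and $D(q\|p^\mu)=o(d)$ along a sequence $n\to\infty$, then $\rho(R_n(\hat Y),R_n(U))\to0$ in probability.*

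Our second bound estimates the entropy in (4). A *start law* $\pi$ is a finitely dependent law that is either a texture or a stationary Gaussian field with $\mathbb EU_0^2\le1$. This covers the standard start and SingDiffusion. Define the distance between $k$-th moments by
$$\Delta_k(\nu,\pi)^2=\sum_{j_2,\dots,j_k\in\mathbb Z^2}\big(\mathbb E_\nu Y_0Y_{j_2}\cdots Y_{j_k}-\mathbb E_\pi U_0U_{j_2}\cdots U_{j_k}\big)^2 .$$
In particular, $\Delta_1$ is the difference in brightness. Call a texture $\nu$ *admissible at order $k$* in either of two cases:

- **(A)** $\nu$ is finitely dependent and $\Delta_m(\nu,\pi)=0$ for $1\le m<k$;
- **(B)** $k=1$ and $\nu$ is tail trivial.

Then $\Delta_k(\nu,\pi)<\infty$. Indeed, in case (A), moments over widely spread indices factor into lower moments, which agree.

**Proposition 2 (Entropy of the First Step).** *If $\nu$ is admissible at order $k$ for a start law $\pi$, then as $a\to0$, uniformly in $n$,*
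$$D(p^\pi\|p^\nu)\le\frac{d\,a^{2k}}{2\,k!}\big(\Delta_k(\nu,\pi)^2+o(1)\big).$$

### 3.3 The singularity at $t=1$

#### 3.3.1 When it is removable

Call $\nu$ a *phase* of $\mu$ if images resembling $\nu$ are not exponentially rare in the number of pixels:
$$\limsup_{n\to\infty}\frac1d\log\mu_n(R_n\in O)=0\quad\text{for every open }O\ni\nu .$$
Call the singularity *uniformly removable* if all limit textures, over all choices of first steps, have the same law.

**Proposition 3 (Attainable Outputs).** *Let $\mu\in\mathcal S$.*

*(i) Every limit texture is almost surely a phase of $\mu$.*

*(ii) For every phase $\nu$ there are sizes $n\to\infty$ and random images $U$ such that, for every fixed $a>0$, $R_n(\hat Y)\to\nu$ in probability.*

*Hence the singularity is uniformly removable if and only if $\mu$ is its own only phase.*

Consider a Gibbs field with finitely many pixel values and a translation-invariant, real-valued, finite-range interaction. By the large deviation and variational principles [19, Ch. 15], its phases are the translation-invariant Gibbs states of that interaction. For these Markov random fields, uniform removability is therefore equivalent to uniqueness of that state.

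#### 3.3.2 When every texture is attained

**Proposition 4 (Copying Every Texture).** *Let $\mu^0\in\mathcal S$ and $\eta\in(0,1)$. There is $\mu\in\mathcal S$, obtained from $\mu^0$ by overwriting each pixel with probability at most $\eta$, with the following property. For every $a>0$ and every $\pi\in\mathcal S$, the first step $U\sim\pi_n$ gives*
$$\rho(R_n(\hat Y),R_n(U))\to0\quad\text{in probability as }n\to\infty.$$
*If $\mu^0$ is tail trivial, so is $\mu$.*

For such data, a stationary first-step module works only if it already generates the right patch statistics. SingDiffusion returns an asymptotically blank image.

For tail-trivial $\mu$, the denoiser limit of [5] holds in mean square at each pixel, uniformly in $n$; see (7) below. So even uniform convergence of the denoiser does not make the singularity harmless for the sampler.

### 3.4 The selection rule

We now determine which phase a given first step favors. Below, $\mu_n\ge c_n\nu_n$ is an inequality between measures. One can take $c_n$ constant for a component of a mixture, and $c_n=e^{-Cn}$ for two Gibbs states of an interaction as above.

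**Proposition 5 (Nearest-Moment Selection).** *Let $U\sim\pi_n$ for a start law $\pi$. Let $\nu$ be admissible at order $k$, with $\mu_n\ge c_n\nu_n$ and $c_n>0$. Suppose that*
$$a\to0,\qquad \frac{d\,a^{2k}}{\log(2/c_n)}\to\infty .$$
*Then every limit texture along this sequence satisfies $\Delta_m(\hat\nu,\pi)=0$ almost surely for $m<k$, and*
$$\mathbb E\,\Delta_k(\hat\nu,\pi)\le\Delta_k(\nu,\pi). \tag{5}$$

No other assumption is made on $\mu$. If $\nu$ is strictly nearest to $\pi$ at order $k$ among the phases that match the lower moments, then (5) and Proposition 3(i) force $\hat\nu=\nu$. This conclusion relies on the constant in (5) being exactly $1$.

## 4. Applications

### 4.1 Brightness

**Corollary 2.** *If $\mu$ is tail trivial, every limit texture of SingDiffusion has brightness $b(\mu)$ almost surely, whatever the relative rates of $n\to\infty$ and $\varepsilon\to0$.*

The standard start has no such guarantee. Consider the Ising model on $\mathbb Z^2$ below its critical temperature, with the two spins drawn as pixel values $0$ and $1$. Let $\mu^+$ and $\mu^-$ be its bright and dark pure states.

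**Corollary 3.** *Let $\mu=\mu^+$, $a\to0$ and $na^2\to\infty$. In probability, $R_n(\hat Y)\to\mu^-$ under the standard start, and $R_n(\hat Y)\to\mu^+$ under SingDiffusion.*

### 4.2 Contrast and higher moments

**Corollary 4.** *Let $\mu$ be a finite mixture, with positive weights, of finitely dependent textures $\nu^1,\dots,\nu^N$. Suppose they all agree with the start law $\pi$ at orders below $k$, and that $\nu^1$ uniquely minimizes $\Delta_k(\nu^i,\pi)$. Let $a\to0$.*

*(i) If $da^{2k}\to0$, the total variation distance between the law of $\hat Y$ and $\mu_n$ tends to $0$.*

*(ii) If $da^{2k}\to\infty$, then $R_n(\hat Y)\to\nu^1$ in probability, however small the weight of $\nu^1$.*

The first cases are as follows.

| First step | Components share | Selected component | Threshold for $a^2$ |
|---|---|---|---|
| Standard | nothing | brightness nearest $0$ | $d^{-1}$ |
| SingDiffusion | nothing | brightness nearest $b(\mu)$ | $d^{-1}$ |
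| SingDiffusion | mean | least $\ell^2$ norm of the autocovariance | $d^{-1/2}$ |
| Fitted Gaussian | mean, covariance | least $\ell^2$ norm of the third cumulants | $d^{-1/3}$ |

For example, mix centered i.i.d. textures with distinct variances $v_i\le1$. Then $\Delta_2=v_i$ for SingDiffusion and $\Delta_2=1-v_i$ for the standard start. Above the threshold, SingDiffusion generates only the lowest contrast and the standard start only the highest.

Every exponent $1/k$ occurs. Take $\pi$ i.i.d. uniform on $[-1,1]$, and perturb its pixel density by distinct small positive multiples of the $k$-th Legendre polynomial.

For Stable Diffusion, $da^2\approx77$ and $da^4\approx0.36$. This is consistent with a mean correction being useful at that resolution. The comparison is only suggestive, since real latents have long-range correlations.

## 5. Conclusion

For large images, the step at $t=1$ chooses among the phases of the data. Matching $k-1$ moments moves this choice to order $k$, and for finite mixtures it raises the tolerable terminal SNR to $d^{-1/k}$. Our results concern stationary data and exact samplers. They leave open ties between equally near phases, the rate in Proposition 4, and the effect of a learned denoiser.

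## References

[1] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[2] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] N. Guttenberg. Diffusion with offset noise. Blog post, 2023.

[4] S. Lin, B. Liu, J. Li, X. Yang. Common diffusion noise schedules and sample steps are flawed. WACV, 2024.

[5] P. Zhang, H. Yin, C. Li, X. Xie. Tackling the singularities at the endpoints of time intervals in diffusion models. CVPR, 2024.

[6] M. Hu et al. One More Step: a versatile plug-and-play module for rectifying diffusion schedule flaws and enhancing low-frequency controls. CVPR, 2024.

[7] M. N. Everaert et al. Exploiting the signal-leak bias in diffusion models. WACV, 2024.

[8] Z. Chen, C. Jiang, Y. Wang. First-order stationarity of reverse diffusions. arXiv:2609.31612.

[9] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

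[10] E. Pierret, B. Galerne. Diffusion models for Gaussian distributions: exact solutions and Wasserstein errors. ICML, 2025.

[11] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nature Communications, 2024.

[12] B. Achilli, M. Benedetti, G. Biroli, M. Mézard. Theory of speciation transitions in diffusion models with general class structure. Preprint, 2026.

[13] S. Aranguri, G. Biroli, M. Mézard, E. Vanden-Eijnden. Optimizing noise schedules of generative models in high dimensions. arXiv:2501.00988.

[14] H.-B. Chen, J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. arXiv:2005.00738.

[15] M. Pinsker, V. Prelov, S. Verdú. Sensitivity of channel capacity. IEEE Trans. Inform. Theory, 1995.

[16] X. Liu, C. Gong, Q. Liu. Flow straight and fast. ICLR, 2023.

[17] A. Lee, D. Mumford, J. Huang. Occlusion models for natural images. IJCV, 2001.

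[18] S. Xu. An ergodic process of zero divergence-distance from the class of all stationary processes. J. Theoret. Probab., 1998.

[19] H.-O. Georgii. *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter, 2011.

[20] R. Kotecký, D. Preiss. Cluster expansion for abstract polymer models. Comm. Math. Phys., 1986.

[21] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

[22] M. Aizenman. Translation invariance and instability of phase coexistence in the two dimensional Ising system. Comm. Math. Phys., 1980.

## Appendix: Proofs

Say that a random variable $V$ has *scale $c$ up to $\lambda_0$* if
$$\log\mathbb Ee^{\lambda dV}\le d\lambda^2c^2/2\qquad\text{for }|\lambda|\le\lambda_0.$$
By Jensen's inequality, conditional expectation preserves this property.

**Lemma 1.** *If $V_\theta$ has scale $c_\theta\in[c_-,c_+]\subset(0,\infty)$ up to $\lambda_0$, then $\int_0^1V_\theta\,d\theta$ has scale $c=\int_0^1c_\theta\,d\theta$ up to $\lambda_0c_-/c_+$. Likewise, the scales of two summands add, up to $\lambda_0c_-/(2c_+)$.*

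**Proof.** Jensen's inequality with weights $c_\theta/c$ gives
$$\mathbb Ee^{\lambda d\int V_\theta}\le\int_0^1\frac{c_\theta}c\,\mathbb Ee^{\lambda d(c/c_\theta)V_\theta}\,d\theta\le e^{d\lambda^2c^2/2}.$$
The same argument applies to a sum. $\square$

**Lemma 2.** *Let $g_j$ be centered under $\gamma$, depend on the window $W$, and satisfy $|g_j(z)|\le K(1+|z_W|)$. Let $Z$ be standard Gaussian on $\Lambda_n$, extended periodically, with $n>\operatorname{diam}W$.*

*(i) For $J\subset\Lambda_n$, the variable $d^{-1}\sum_{j\in J}g_j(\tau_jZ)$ has scale $C_WK\sqrt{|J|/d}$ for all $\lambda$.*

*(ii) If $g_j=g$ for all $j$, then $R_n(Z)g$ has scale $\varsigma(g)+\eta$ up to $\lambda_0$ for $n\ge1/\lambda_0$. Here $\lambda_0>0$ depends only on $W$, $K$ and $\eta>0$.*

**Proof.** (i) Each term is centered and sub-Gaussian with parameter $C_WK$. Each window meets fewer than $|W|^2$ others, so $J$ splits into $|W|^2$ classes of independent terms. Apply Hölder's inequality across the classes.

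(ii) Pack the torus with squares of side $L$, separated by corridors of width $\operatorname{diam}W+1$. The sums over the squares are independent. Each is sub-Gaussian with variance at most $L^2\varsigma(g)^2+CL$. For $|\lambda|\le1$, its log moment generating function is therefore at most
$$\tfrac12\lambda^2(L^2\varsigma(g)^2+CL)+C_L|\lambda|^3.$$
There are at most $d/L^2$ squares, so their contribution to $R_n(Z)g$ has scale $(\varsigma(g)^2+C/L+C_L\lambda_0)^{1/2}$ up to $\lambda_0$. By (i), the remaining sites contribute scale $C(1/L+L/n)^{1/2}$.

Choose $L$ and then $\lambda_0$ so that these scales are at most $\varsigma(g)+\eta/2$ and $\eta/2$. Apply Lemma 1 and decrease $\lambda_0$. $\square$

**Lemma 3.** *For a finitely dependent texture $\nu$ there is $\delta>0$, independent of $n$, with the following property. Let $u_j,v_j$ be holomorphic on $|z|<R$, vanish at $0$, and have modulus at most $\delta$. Then*
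$$\log\mathbb E_\nu\exp\sum_{j\in\Lambda_n}\big(u_j(z)Y_j+v_j(z)Y_j^2\big)$$
*has a holomorphic branch that vanishes at $0$ and has modulus at most $4\delta d$ on $|z|\le R/2$.*

**Proof.** Write the exponential as $\prod_j(1+\phi_j(Y_j))$, with $|\phi_j|\le\delta':=e^{2\delta}-1$, and expand the product. Split each subset of $\Lambda_n$ into clusters by linking sites within the dependence range $r$. The expectation factors over clusters, and a cluster $C$ has weight of modulus at most $(\delta')^{|C|}$.

We obtain a sum, over families of clusters at mutual distance greater than $r$, of products of weights. The number of clusters of size $m$ through a given site grows at most exponentially in $m$. The Kotecký–Preiss criterion [20] then shows that this sum is nonzero when $\delta'$ is below a constant depending only on $r$.

The logarithm thus exists, and its real part is at most $2\delta d$. The Borel–Carathéodory inequality gives the bound. $\square$

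**Lemma 4.** *Fix $k$. For large $M$, a standard normal variable $Z$ can be coupled with a variable $\tilde Z\in[-M,M]$ that has the same moments up to order $2k$, in such a way that $\mathbb E|Z-\tilde Z|\le C_ke^{-M^2/4}$.*

**Proof.** Restrict the normal density $\varphi$ to $[-M,M]$. This changes the moments of orders $0,\dots,2k$ by $O(e^{-M^2/4})$. Restore them by adding, on $[-1,1]$, a polynomial of degree at most $2k$. Its coefficients solve a fixed invertible linear system, so they are $O(e^{-M^2/4})$. The result $\tilde\varphi$ is a probability density for large $M$. A maximal coupling gives $\mathbb E|Z-\tilde Z|\le\int|x|\,|\varphi-\tilde\varphi|\,dx$, which proves the bound. $\square$

### Proof of Proposition 1

Let $H(x,\theta)=\mathbb Eh(x+\sqrt{1-\theta^2}\,Z)$, so that $H(x,1)=h(x)$ and $H(ay,0)=h_a(y)$. Define
$$g_\theta(v,z)=\frac d{d\theta}H(v+\theta z,\theta)=\big(z\cdot\nabla H-\theta\operatorname{tr}\nabla^2H\big)(v+\theta z,\theta).$$
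Since $\mathbb EH(v+\theta Z,\theta)$ does not depend on $\theta$, we have $\mathbb Eg_\theta(v,Z)=0$. Also $g_\theta(0,\cdot)=\partial_\theta T_\theta h$. Uniformly in $\theta$,
$$|g_\theta(v,z)|\le C(1+|z_W|),\qquad |g_\theta(v,z)-g_\theta(0,z)|\le C|v_W|(1+|z_W|).$$

For independent $Y\sim\mu_n$ and $Z\sim\gamma$, put
$$G_\theta=\frac1d\sum_{j\in\Lambda_n}g_\theta(a\tau_jY,\tau_jZ).$$
For the SDE, $(w,\hat Y)$ has the law of $(aY+Z,Y)$ under $P$. So $\mathcal E_h$ has the law of $\int_0^1G_\theta\,d\theta$.

For the ODE, note that $G_\theta$ is affine in $Z$ once $aY+\theta Z$ is given. The chain rule and (2) therefore give
$$\mathcal E_h=\int_0^1\frac d{d\theta}\big[R_n(w_\theta)H(\cdot,\theta)\big]\,d\theta=\int_0^1\mathbb E[G_\theta\mid aY+\theta Z=w_\theta]\,d\theta.$$
Under $P$, $w_\theta$ has the law of $aY+\theta Z$. For both samplers, then, the integrand inherits every scale of $G_\theta$.

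Conditionally on $Y$, Lemma 2(i) gives $G_\theta$ a constant scale for all $\lambda$. Lemma 1 now proves (i).

For (ii), write $G_\theta=R_n(Z)g_\theta(0,\cdot)+G'_\theta$. By Lemma 2(ii), the first term has scale $\varsigma(\partial_\theta T_\theta h)+\eta/2$ for small $|\lambda|$ and large $n$, uniformly in $\theta$. Conditionally on $Y$, Lemma 2(i) gives $G'_\theta$ scale $Ca$, which is at most $\eta/2$ for small $a$. Apply Lemma 1 to the sum and then to the integral. $\square$

### Proof of Corollary 1

Use (4) with $\Phi=\lambda d|\mathcal E_h|$ and $\lambda>0$. Proposition 1(i) gives
$$\mathbb E_Q|\mathcal E_h|\le\frac{D(q\|p^\mu)+\log2}{\lambda d}+C_h\lambda.$$
Since $\lambda$ is arbitrary, $\mathcal E_h\to0$ in $L^1$. Given $U$, the variable $R_n(w)h-R_n(U)h_a$ is centered with variance $O(1/d)$. Hence $R_n(\hat Y)h_a-R_n(U)h_a\to0$ in $L^1$.

Take $h(x)=\cos(\xi\cdot x/a+\phi)$ with $\xi$ finitely supported. Then $h_a(y)=e^{-|\xi|^2/(2a^2)}\cos(\xi\cdot y+\phi)$. These functions span a dense subspace of $C([-1,1]^{\mathbb Z^2})$, which proves the claim. $\square$

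### Proof of Proposition 2

The density of $p^\nu$ with respect to $\gamma$ is $e^{F_a^\nu}$, where
$$F^\nu_a(x)=\log\mathbb E_{\nu_n}\exp\big(a\,x\cdot Y-a^2|Y|^2/2\big).$$

**Case (A).** Write $D_n(a)=D(p^\pi\|p^\nu)$. We use [14, Theorem 2.5], which applies to sub-Gaussian laws with equal moments below order $k$. For fixed $n$, it gives
$$D_n(a)=\kappa_na^{2k}+o(a^{2k}),\qquad \kappa_n=\frac12\sum_{|\beta|=k}\frac{(\mathbb EU^\beta-\mathbb EY^\beta)^2}{\beta!}. \tag{6}$$
Each multi-index $\beta$ corresponds to $k!/\beta!$ ordered tuples of pixels. By stationarity, $\kappa_n\le d\,\Delta_k(\nu,\pi)^2/(2\,k!)$. It remains to bound the remainder uniformly in $n$.

We have $D_n(a)=\mathbb E\Psi(a,Z)$ for the following function $\Psi$. If $\pi$ is a texture,
$$\Psi(z,\zeta)=\mathbb E_U(F^\pi_z-F^\nu_z)(zU+\zeta).$$
If $\pi_n=\mathcal N(u\mathbf 1,\Sigma)$,
$$\Psi(z,\zeta)=\tfrac12\big[d\,u^2z^2+\operatorname{tr}\big(z^2\Sigma-\log(I+z^2\Sigma)\big)\big]-F_z^\nu\big(zu\mathbf 1+(I+z^2\Sigma)^{1/2}\zeta\big).$$
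The rows of $\Sigma$ have uniformly bounded $\ell^1$ norms. For small complex $z$, the power series of the square root therefore has norm at most $2$ on both $\ell^1$ and $\ell^\infty$. In either case, $\Psi$ has three properties.

1. For small $a>0$, $\Psi(a,\cdot)$ is $2a$-Lipschitz in the $\ell^1$ norm, because $|\partial_jF_a|\le a$.
2. If $\|\zeta\|_\infty\le M$ and $M\ge1$, then $\Psi(\cdot,\zeta)$ is holomorphic and bounded by $Cd$ on $|z|\le c/M$. This follows from Lemma 3, with $c$ and $C$ independent of $n$ and $M$.
3. The coefficient of $z^m$ in $\Psi$ is a polynomial of degree at most $m$ in $\zeta$, because every occurrence of $\zeta$ carries a factor $z$.

For fixed $n$, the derivatives of $\Psi$ in real $z$ near $0$ grow at most polynomially in $\zeta$. Taylor expansion thus commutes with the expectation over $Z$.

Apply Lemma 4 independently at each pixel. By property 3 and (6), the Taylor polynomial of degree $2k$ of $\mathbb E\Psi(z,\tilde Z)$ is $\kappa_nz^{2k}$. Cauchy's estimate, with property 2, bounds its remainder. Property 1 bounds the cost of replacing $\tilde Z$ by $Z$. For $aM\le c/2$, we get
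$$|D_n(a)-\kappa_na^{2k}|\le Cd\,(aM)^{2k+1}+Cd\,a\,e^{-M^2/4}.$$
With $M=\log(1/a)$, the right side is $o(da^{2k})$ uniformly in $n$.

**Case (B).** Let $u=\mathbb EU_0$. Case (A), applied to the constant texture $u$, gives $D(p^\pi\|\mathcal N(au\mathbf 1,I))=o(da^2)$. Subtract $u$ from every pixel of $U$ and $Y$. This preserves the relative entropies and makes $U$ centered. The function $F=F^\nu_a$ is convex, so Jensen's inequality gives
$$D(p^\pi\|p^\nu)=D(p^\pi\|\gamma)-\mathbb EF(aU+Z)\le o(da^2)-\mathbb EF(Z).$$

Let $X=aY+Z$ with $Y\sim\nu_n$. Talagrand's inequality [21] couples $X$ with some $G\sim\gamma$ so that
$$\tfrac12\mathbb E|X-G|^2\le D(p^\nu\|\gamma)=\mathbb EF(X).$$
By convexity,
$$\mathbb EF(X)-\mathbb EF(G)\le\mathbb E[\nabla F(X)\cdot(X-G)]\le\tfrac12\mathbb E|\nabla F(X)|^2+\mathbb EF(X).$$
Since $\nabla F(X)=a\,\mathbb E[Y\mid X]$, it follows that
$$-\mathbb EF(Z)\le\frac{a^2}2\sum_{j\in\Lambda_n}\|\mathbb E[Y_j\mid X]\|_2^2 .$$

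Extend $Y$ and $Z$ to independent fields on $\mathbb Z^2$. For any finite box $B$, stationarity and conditioning on more information give
$$\|\mathbb E[Y_j\mid X]\|_2\le\big\|\mathbb E[Y_0\mid (aY+Z)_B,\,Y_{B^c}]\big\|_2. \tag{7}$$
The right side depends on neither $n$ nor $j$. As $a\to0$, Bayes' formula and bounded convergence show that it tends to $\|\mathbb E[Y_0\mid Y_{B^c}]\|_2$. As $B\uparrow\mathbb Z^2$, reverse martingale convergence and tail triviality give the limit $|\mathbb EY_0|=\Delta_1(\nu,\pi)$. $\square$

### Proof of Proposition 3

(i) The set $\mathcal P$ of phases is closed. Let $K\subset\mathcal S$ be compact and disjoint from $\mathcal P$. A finite cover of $K$ gives $c>0$ with $\mu_n(R_n\in K)\le e^{-cd}$ for large $n$. In particular, $\mathcal P$ is nonempty.

By (3), $D(q\|p^\mu)\le2a^2d$. Taking $\Phi=cd\,\mathbf 1\{R_n(\hat Y)\in K\}$ in (4) gives
$$Q(R_n(\hat Y)\in K)\le\frac{2a^2d+\log2}{cd}\to0.$$
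Apply this to $K=\{\rho(\cdot,\mathcal P)\ge\eta\}$ for each $\eta>0$.

(ii) Choose increasing sizes $n_i$ such that the event $\{\rho(R_{n_i},\nu)<1/i\}$ has $\mu_{n_i}$-probability at least $e^{-d/i}$. Draw $U$ from $\mu_{n_i}$ conditioned on this event. Then $q\le e^{d/i}p^\mu$ for every $a$, and Corollary 1 applies.

Letting $a\to0$ slowly in (ii) shows that every phase is a limit texture. Uniform removability is therefore equivalent to having a single phase. Under the correct first step, $\mathbb ER_n(\hat Y)\to\mu$, so that single phase must be $\mu$. $\square$

### Proof of Proposition 4

**Construction.** Enumerate as $\chi_1,\chi_2,\dots$ all laws on square patches that have finitely many rational atoms and rational weights. For each $i,s\ge1$ and $j\in\mathbb Z^2$, independently place the square $j+\Lambda_s$ with probability $\eta2^{-i-1}s^{-4}$. Tile it from its corner with independent patches of law $\chi_i$, cropped at the boundary. Give it an independent uniform height.

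The expected number of squares covering a pixel is $\sum_{i,s}\eta2^{-i-1}s^{-2}<\eta$. Each pixel shows the highest square covering it. Uncovered pixels show an independent image $Y^0\sim\mu^0$. Let $\mu$ be the resulting law.

The pixels outside a box $B$ are determined by $Y^0_{B^c}$ and by the squares not contained in $B$. If $\mu^0$ is tail trivial, both of these $\sigma$-fields decrease to trivial ones, the second by Kolmogorov's zero-one law. They are independent, so reverse martingale convergence on product events shows that their join does too.

**Entropy estimate.** Fix $i$, and let $L$ be the patch side of $\chi_i$. On average, at most $\eta d$ squares meet $\Lambda_n$. By Jensen's inequality, the square $\Lambda_n$ of type $i$ is present and lies above all the others with probability at least $\eta2^{-i-1}n^{-4}/(1+\eta d)$. Thus $\mu_n$ dominates $c_in^{-6}$ times the law of an independent $\chi_i$-tiling.

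Let $\mathrm{Ent}_n$ be the differential entropy of $aU+Z$ on $\Lambda_n$. It is subadditive over regions and at least the entropy of $Z$, so $\mathrm{Ent}_n/n^2$ has a finite limit $e_\infty$. Apply the domination, and then (3) on each complete tile:
$$D(p^\pi\|p^\mu)\le-\mathrm{Ent}_n+\lfloor n/L\rfloor^2\Big(\mathrm{Ent}_L+\frac{a^2}2\mathcal W_2^2(\pi_L,\chi_i)\Big)+O(n).$$
Here $\mathcal W_2$ is the Wasserstein distance. The last term covers the cropped tiles and $\log(n^6/c_i)$.

Divide by $d$ and let $n\to\infty$. The laws $\chi_i$ of side $L$ approximate $\pi_L$ arbitrarily well, so
$$\limsup_{n\to\infty} D(p^\pi\|p^\mu)/d\le\mathrm{Ent}_L/L^2-e_\infty.$$
The right side tends to $0$ as $L\to\infty$. Corollary 1 finishes the proof. $\square$

### Proof of Proposition 5

It suffices to prove (5), since applying it at each order $m<k$ gives the other assertion. Put $\Delta=\Delta_k(\nu,\pi)$. Since $p^\mu\ge c_np^\nu$, Proposition 2 gives
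$$D(q\|p^\mu)\le\frac{da^{2k}}{2\,k!}(\Delta^2+o(1)). \tag{8}$$
Since $c_n\le1$, the hypothesis also gives $na^k\to\infty$.

**Duality.** Consider arrays $A(j_1,\dots,j_k)$ that are invariant under permutations and common translations of the indices. Require that $A(0,\cdot)$ have finite support and unit $\ell^2$ norm. Associate to $A$ the polynomial
$$f(y)=\sum_{j_2,\dots,j_k}A(0,j_2,\dots,j_k)\,y_0y_{j_2}\cdots y_{j_k}.$$
Moment differences have the same invariances, and so do their truncations to tuples of bounded diameter. Normalized rational arrays therefore give a sequence $f_1,f_2,\dots$ with
$$\Delta_k(\nu',\pi)=\sup_i(\nu'f_i-\pi f_i)\qquad\text{for all }\nu'\in\mathcal S. \tag{9}$$

**Test functions.** Obtain $f^\diamond$ from $f$ by replacing each power $y_j^m$ with the monic Hermite polynomial $\mathrm{He}_m(y_j)$. Then
$$\mathbb Ef^\diamond(y+Z)=f(y),\qquad T_\theta f^\diamond=\theta^kf^\diamond .$$
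Hermite orthogonality and the symmetry of $A$ give $\varsigma(f^\diamond)^2=k!\sum A(0,\cdot)^2=k!$. Hence $\ell(f^\diamond)=\sqrt{k!}$.

Let $W$ be the window of $f$. For functions on $\mathbb R^W$ we have $\varsigma(g)\le|W|\,\|g\|_{L^2(\gamma)}$. If $g_m$ denotes the Hermite component of $g$ of degree $m$, then
$$\|\partial_\theta T_\theta g\|_2^2\le\sum_mm^2\|g_m\|_2^2=\|\nabla g\|_2^2+\|\nabla^2g\|_2^2 .$$
So $\ell$ is a continuous seminorm on the Gaussian Sobolev space $H^2(\gamma)$.

The space $C_c^\infty(\mathbb R^W)$ is dense in $H^2(\gamma)$. It therefore meets every closed affine subspace of finite codimension in a dense subset. Given $\eta>0$, choose $h\in C_c^\infty(\mathbb R^W)$ with the same Hermite components as $f^\diamond$ up to degree $k$, and with
$$\ell(h)\le\sqrt{k!}+\eta .$$
These components determine the derivatives of $v\mapsto\mathbb Eh(v+Z)$ at $0$ up to order $k$. Taylor's formula gives
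$$h_a(y)=a^kf(y)+O(a^{k+1}|y_W|^{k+1}).$$

Under $Q$, the terms of $R_n(w)h$ are bounded. All but $O(n)$ of them avoid the periodic boundary, and these are finitely dependent with mean $\pi h_a$. Thus $\mathbb E_Q|R_n(w)h-\pi h_a|=O(1/n)=o(a^k)$. Consequently,
$$R_n(\hat Y)f-\pi f=-a^{-k}\mathcal E_h+o(1)\qquad\text{in }L^1(Q). \tag{10}$$

**Conclusion.** Choose such functions $h_1,\dots,h_N$ for $f_1,\dots,f_N$. Fix $s>0$ and put $\lambda=sa^k$, which tends to $0$. Apply (4) with $\Phi=\lambda d\max_i(-\mathcal E_{h_i})$. Proposition 1(ii) eventually gives
$$\mathbb E_Q\max_{i\le N}(-\mathcal E_{h_i})\le\frac{D(q\|p^\mu)+\log N}{\lambda d}+\frac\lambda2(\sqrt{k!}+2\eta)^2 .$$
Divide by $a^k$ and pass to the limit using (8) and (10):
$$\mathbb E\max_{i\le N}(\hat\nu f_i-\pi f_i)\le\frac{\Delta^2}{2\,k!\,s}+\frac s2(\sqrt{k!}+2\eta)^2 .$$
After letting $\eta\to0$, the infimum of the right side over $s$ is $\Delta$. Now let $N\to\infty$. Monotone convergence and (9) give (5). $\square$

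### Proof of Corollary 2

The start law is the constant texture $b(\mu)$, so $\Delta_1(\mu,\pi)=0$. Pass to a subsequence along which $da^2$ either tends to infinity or stays bounded.

In the first case, apply Proposition 5 with $\nu=\mu$ and $c_n=1$. In the second, Proposition 2 gives $D(q\|p^\mu)\to0$, so the law of $\hat Y$ approaches $\mu_n$ in total variation. A tail-trivial texture is ergodic, and the ergodic theorem gives the claim. $\square$

### Proof of Corollary 3

The Gibbs states of this model are the mixtures of $\mu^+$ and $\mu^-$ [22], and these two states are tail trivial [19, Ch. 7]. By Proposition 3(i), $\hat\nu$ is such a mixture. It is determined by its brightness, which lies in $[b(\mu^-),b(\mu^+)]\subset[0,1]$.

For SingDiffusion, Corollary 2 gives $\hat\nu=\mu^+$.

Changing the boundary condition on $\Lambda_n$ changes the energy by $O(n)$, so $\mu^+_n\ge e^{-Cn}\mu^-_n$. For the standard start, Proposition 5 with $\nu=\mu^-$ gives $\mathbb E\,b(\hat\nu)\le b(\mu^-)$. Hence $\hat\nu=\mu^-$. $\square$

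### Proof of Corollary 4

(i) Convexity and Proposition 2 give
$$D(q\|p^\mu)\le\max_iD(q\|p^{\nu^i})=O(da^{2k}).$$
Apply data processing and Pinsker's inequality.

(ii) Under a finitely dependent texture, the average of a bounded local function deviates from its mean by a fixed amount with probability at most $e^{-cd}$ for large $n$. This follows by splitting the terms into independent classes, as in Lemma 2(i). So the phases of $\mu$ are exactly $\nu^1,\dots,\nu^N$.

By Proposition 3(i), $\Delta_k(\hat\nu,\pi)\ge\Delta_k(\nu^1,\pi)$ almost surely, with equality only when $\hat\nu=\nu^1$. Proposition 5, with $\nu=\nu^1$ and $c_n$ equal to its weight, gives the reverse inequality in expectation. Therefore $\hat\nu=\nu^1$ almost surely. $\square$
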